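# Limits of combining a fast and a delayed evaluation in stochastic approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study root finding with two evaluators, one fast and noisy and the other slow and precise. The field is strongly monotone and Lipschitz with condition number κ, the noise is i.i.d. isotropic Gaussian, and the cost is the time needed to halve the error, in the worst case over all dimensions. We show that no algorithm improves on the better evaluator used alone by more than a factor O(log 2κ). If the Jacobian is also Lipschitz and the initial error is small enough, we determine the optimal time up to universal constants. The improvement can then be of order κ, and over a range of delays the optimal time grows as the power 3/4 of the delay.**

***Index Terms*— stochastic approximation; delayed updates; lower bounds; monotone operators**

## I. Introduction

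Stochastic approximation locates the root $\theta^*$ of a field $g\colon\mathbb R^p\to\mathbb R^p$ from noisy evaluations [1]. Mahajan, Niculescu and Vidyasagar [2] study it with a constant step size and delayed evaluations. In their application, each query goes to a mobile device, with a short delay $d_1$ and a large noise level $\sigma_1$, and to a cloud server, with a long delay $d_2$ and a small noise level $\sigma_2$. With $g=-f$ in their notation, the answers are combined as

$$\theta_{n+1}=\theta_n-\sum_{i=1}^2\alpha_i\big[g(\theta_{n-d_i})+w_{i,n-d_i}\big].\tag{1}$$

They examine the stability of (1) through a delay-differential equation. We ask how much any algorithm can gain from having both evaluators.

Let $g$ be $\mu$-strongly monotone and $L$-Lipschitz, let the noise be isotropic Gaussian, and let $R$ bound the initial error. Put

$$\kappa=\frac L\mu,\qquad D_i=d_i+1,\qquad T_i=\frac{\sigma_i^2}{\mu^2R^2},\qquad B=\min_{i}\,(D_i\kappa+T_i).$$

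The better evaluator alone halves the error in time $O(B)$. We prove two results about the optimal dimension-free time.

First, with no further smoothness, every algorithm needs time of order $B/\log(2\kappa)$ (Theorem 1). The second evaluator is therefore almost useless in the worst case.

Second, if the Jacobian is $M$-Lipschitz and $R\le\mu/M$, the optimal time is of order

$$D_1\kappa+T_2+\min\Big\{T_1,\;D_2\kappa,\;D_2+D_2^{3/4}\frac{\sqrt{M\sigma_1}}{\mu}\Big\}\tag{2}$$

(Theorem 2). This can be as small as $B/\kappa$. The algorithm achieving the last entry updates with slow answers only, and uses the fast evaluator to decide where to query.

For a single evaluator, rates under delay are studied in [3]–[5]. The closest work to ours is that of Woodworth, Bullins, Shamir and Srebro [6] on convex optimization with intermittent communication, where the better of two simple methods is nearly optimal. Their lower bound, like that of [7] for workers of unequal speed, follows [8] in using noise that depends on the query and hides the next useful coordinate. The model of [2] has i.i.d. additive noise, which rules this out: an algorithm can amplify the signal by querying far away. Our lower bounds hold for fixed Gaussian noise and all randomized algorithms.

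Higher smoothness is known to help distributed optimization [9], [10]. An analogue of $\sqrt{M\sigma_1}\,D_2^{-1/4}$ already appears in a lower bound of [6], for zero-respecting algorithms and query-dependent noise, with logarithmic losses and no matching algorithm. Recent work on evaluators of differing accuracy [11], [12] charges a cost per call, whereas here calls overlap in time.

Sec. II gives the model, a motivating example and three standard tools. Sec. III treats Lipschitz fields, Sec. IV treats fields with a Lipschitz Jacobian, and Sec. V concludes. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## II. A Motivating Example and Background

At each time $n\ge0$, a possibly randomized algorithm chooses $\theta_n$. Evaluator $i$ returns $g(\theta_n)+w_{i,n}$, which may be used to choose $\theta_{n+D_i}$ and later queries. We take $0\le d_1<d_2$ and $\sigma_1>\sigma_2\ge0$. The algorithm knows all constants in the following assumptions.

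**(A1)** $g$ is $L$-Lipschitz, $\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and $\|\theta^*\|\le R$.

**(A2)** The $w_{i,n}\sim\mathcal N(0,\frac{\sigma_i^2}{p}I)$ are independent.

**(A3)** $g$ is differentiable and its Jacobian is $M$-Lipschitz in operator norm, where $M>0$.

Let $N$ be the least $n$ such that, for every $p$, some algorithm achieves $\mathbb E\|\theta_n-\theta^*\|^2\le R^2/4$ whenever (A1)–(A2) hold. Define $N_M$ likewise under (A1)–(A3). Our upper bounds use only that the noises are independent and centered with $\mathbb E\|w_{i,n}\|^2\le\sigma_i^2$.

**Example 1.** Take $p=1$ and weights $\alpha_1,\alpha_2\ge0$ in (1). Suppose that (1) is asymptotically stable for $g(\theta)=L\theta$ and for $g(\theta)=\mu(\theta-R)$, with stationary variance at most $R^2/4$ for the latter. We claim that, from a zero history, it needs at least $\min\{T_1,D_2\kappa\}/32$ steps to halve the error on the latter field. Let $\alpha=\alpha_1+\alpha_2$.

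Suppose $\alpha_1\ge\alpha/4$. The impulse response $(\phi_n)$ for slope $\mu$ satisfies $1=\sum_{n\ge0}(\phi_n^2-\phi_{n+1}^2)\le2\mu\alpha\sum_n\phi_n^2$, by Cauchy–Schwarz. The stationary variance is thus at least $\alpha\sigma_1^2/(32\mu)$, so $\mu\alpha\le8/T_1$.

Suppose $\alpha_1<\alpha/4$. By stability, $P(z)=1-z+L\alpha_1z^{D_1}+L\alpha_2z^{D_2}$ has no zero in the closed unit disc. Hence $\frac{d}{d\omega}\arg P(e^{i\omega})\le D_2/2$. For $0\le\omega\le\omega_0=L\alpha_2/3$, the last term of $P$ exceeds the sum of the others in modulus, so the argument grows by at least $D_2\omega_0-\pi/2$. Therefore $D_2\omega_0\le\pi$, and $\mu\alpha\le4\pi/(D_2\kappa)$.

Finally, $|\mathbb E\theta_n|\le((1+\mu\alpha)^n-1)R$, so halving the error requires $n\ge\log(3/2)/(\mu\alpha)$. The claim follows.

Thus (1) pays either for the noise of the device or for the delay of the server, even on affine fields. To study general algorithms, divide time into *rounds* of $t$ steps. Only $(t-D_i)_+$ answers of evaluator $i$ to the queries of a round arrive soon enough to affect that round. Their total precision is

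$$J(t)=\sum_{i=1}^2\frac{(t-D_i)_+}{\sigma_i^2},\qquad\text{with }0/0=0.$$

**Lemma 1.** *We have $N\ge N_M\ge\frac15\min_i(D_i+T_i)$.*

PROOF. Take $p=1$ and $g(\theta)=\mu(\theta\pm R)$. The two laws of $\theta_n$ have relative entropy at most $2\mu^2R^2J(n+1)$. By Pinsker's inequality, the average risk is at least $R^2(1-\mu R\sqrt{J(n+1)})$. Success therefore forces $n\ge D_i$ and $n\ge T_i/4$ for some $i$. ∎

The next lemma is the usual extragradient estimate (see [13]), combined with batching as in [5].

**Lemma 2.** *Let $H$ be $\Lambda$-Lipschitz, let $0<\eta\le1/(2\Lambda)$, and set*

$$z_j=x_j-\eta(H(x_j)+\xi_j),\qquad x_{j+1}=x_j-\eta(H(z_j)+\zeta_j).\tag{3}$$

*Then, for every $u$,*

$$2\eta\langle H(z_j)+\zeta_j,z_j-u\rangle\le\|x_j-u\|^2-\|x_{j+1}-u\|^2-\tfrac12\|z_j-x_j\|^2+2\eta^2\|\zeta_j-\xi_j\|^2.\tag{4}$$

*Consequently, $N\le CB$.*

PROOF. The left side of (4) equals $\|x_j-u\|^2-\|x_{j+1}-u\|^2+\|x_{j+1}-z_j\|^2-\|x_j-z_j\|^2$. Also, $\|x_{j+1}-z_j\|\le\frac12\|z_j-x_j\|+\eta\|\zeta_j-\xi_j\|$. This proves (4).

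Submitting a point $D_i$ times and waiting takes at most $2D_i$ steps and gives an estimate of variance $s^2=\sigma_i^2/D_i$. Run (3) with these estimates, $H=g$ and $x_0=0$. By (4) with $u=\theta^*$, the average of $z_0,\dots,z_{n-1}$ has mean-square error at most $R^2/(2\eta\mu n)+2\eta s^2/\mu$. Choose $\eta=\min\{1/(2L),\mu R^2/(16s^2)\}$ and $n=\lceil4/(\eta\mu)\rceil$. The time used is $O(D_i\kappa+T_i)$. ∎

The last tool is a second-moment change of measure, in the spirit of [14].

**Lemma 3.** *Let $U$ be a random parameter. Given $U$ and $Y_{<j}$, let $Y_j\sim\mathcal N(m_j,\frac{s_j^2}pI)$ for $j=1,\dots,n$, where $\sum_js_j^{-2}\le J$. Suppose that there are vectors $m_j^0$ and subspaces $E_j$, depending only on $Y_{<j}$, such that*

$$\dim E_j\le k,\qquad\|m_j-m_j^0\|\le b_0,\qquad\operatorname{dist}(m_j-m_j^0,E_j)\le b.$$

*Then there is a law $\mathbb Q$, under which $U$ keeps its distribution and is independent of $(Y_j)$, such that every event $\mathcal A$ satisfies*

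$$\mathbb P(\mathcal A)^2\le p^{O(1)}e^{b^2Jp}\,\mathbb Q(\mathcal A).$$

*Here $p\to\infty$ with $n,k,b_0$ and the $s_j$ fixed.*

PROOF. Under $\mathbb Q$, let $Y_j$ be conditionally Gaussian with mean $m_j^0$, and with covariance $s_j^2I$ on $E_j$ and $s_j^2I/p$ on $E_j^\perp$. The conditional likelihood ratio factors over these two subspaces. For $p\ge2$, the first factor is at most $p^{k/2}e^{b_0^2/s_j^2}$. The second has second moment at most $e^{b^2p/s_j^2}$. Multiply over $j$ by successive conditioning and apply Cauchy–Schwarz. ∎

We also use that, for $u$ uniform on the unit sphere of $\mathbb R^n$ and $\|z\|\le1$ (see [15]),

$$\mathbb P(|\langle u,z\rangle|>s)\le2e^{-ns^2/2}.\tag{5}$$

## III. A Lower Bound for Lipschitz Fields

We hide the root along a chain of random directions, as in [16], and make distant queries uninformative, as the wall function of [17] does. The difficulty is to switch the chain off at a distance independent of its length while keeping the field monotone. We do this with a discretized conservation law whose flux is concave. The concavity supplies the dissipation that the switch consumes.

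Fix an integer $m\ge1$, put $\nu=1/(3000m)$, and let $u_1,\dots,u_m$ be orthonormal. For $k\le m$ we use the following notation.

- $U_k=[u_1\cdots u_k]$ and $P_k=I-U_kU_k^\top$.
- $\mathcal C_k=\{a\in\mathbb R^k:1\ge a_1\ge\dots\ge a_k\ge0\}$, with Euclidean projection $\Pi_k$. We set $a_0=1$.
- $\Phi(s)=2s-s^2/2$ and $H(a)_j=\Phi(a_j)-\Phi(a_{j-1})$.
- $\psi(s)=\min\{1,(2-2s)_+\}$.
- $\operatorname{hub}(s)$ equals $s^2/2$ for $s\le1$ and $s-\frac12$ for $s\ge1$.

Define

$$F_k(x)=\min_{a\in\mathcal C_k}\Big[\operatorname{hub}(\|x-U_ka\|)+\nu\sum_{j=1}^ka_j\Big].$$

As an infimal convolution of convex functions, one of which is 1-smooth, $F_k$ is convex with a 1-Lipschitz gradient. Write $e=x-U_ka$ and $\lambda=\max\{1,\|e\|\}$. A point $a$ is a minimizer exactly when

$$a=\Pi_k(U_k^\top x-\nu\lambda\mathbf 1),\qquad\text{and then}\quad\nabla F_k(x)=e/\lambda.\tag{6}$$

Our field is

$$g_k(x)=\nu x+\nabla F_k(x)+\tfrac1{100}\,\psi(\|\nabla F_k(x)\|)^2\,U_kH(a).\tag{7}$$

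The last term vanishes outside the open set $\Omega=\{\|\nabla F_k\|<1\}$. On $\Omega$ we have $\lambda=1$. We may therefore read $a$ in (7) as $\Pi_k(U_k^\top x-\nu\mathbf 1)$, so $g_k$ is well defined and Lipschitz.

**Lemma 4.** *The field $g_m$ is $\nu$-strongly monotone and 2-Lipschitz. Its root $x^*$ lies in the span of the $u_j$, and $0.9\le\langle u_j,x^*\rangle\le1.1$ for all $j$.*

PROOF. Fix $a\in\mathcal C_m$ and put $\Delta_j=a_{j-1}-a_j\ge0$, so that $\sum_j\Delta_j\le1$. For $h\in\mathbb R^m$, with $h_0=0$, let

$$S^2=\sum_j(h_j-h_{j-1})^2+\sum_j\Delta_jh_j^2.$$

The Jacobian of $H$ satisfies $(H'h)_j=\Phi'(a_{j-1})(h_j-h_{j-1})+\Delta_jh_j$. Summation by parts gives

$$2\langle H'h,h\rangle=\sum_j\Phi'(a_{j-1})(h_j-h_{j-1})^2+\sum_j\Delta_jh_j^2+\Phi'(a_m)h_m^2.$$

Since $1\le\Phi'\le2$ on $[0,1]$ and $|H_j|\le2\Delta_j$, we obtain

$$\langle H'h,h\rangle\ge\tfrac12S^2,\quad\|H'h\|\le\min\{3S,4\|h\|\},\quad|\langle H,h\rangle|\le2S,\quad\|H\|\le2.\tag{8}$$

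Let $A(x)=g_m(x)-\nu x$ and move $x$ along a line at unit speed. All derivatives below exist almost everywhere on the line. Outside $\Omega$, the last term of (7) has derivative zero, so $\langle\dot A,\dot x\rangle\ge0$ by convexity.

Inside $\Omega$, put $h=\dot a$, so that $\dot x=U_mh+\dot e$. Projections are firmly nonexpansive, so $\langle\dot e,U_mh\rangle\ge0$. Hence $\langle\dot e,\dot x\rangle\ge\|\dot e\|^2$ and $\|h\|,\|\dot e\|\le1$. The derivative of $\psi^2$ has modulus at most $4\psi\|\dot e\|$. By (8),

$$\begin{aligned}\langle\dot A,\dot x\rangle&\ge\|\dot e\|^2+\tfrac1{100}\Big[\psi^2\big(\tfrac12S^2-3S\|\dot e\|\big)-4\psi\|\dot e\|\big(2S+2\|\dot e\|\big)\Big]\\&\ge\tfrac1{100}\Big[92\|\dot e\|^2-11\psi S\|\dot e\|+\tfrac12(\psi S)^2\Big]\ge0.\end{aligned}$$

Also $\|\dot A\|\le1+(4+8)/100$. This proves the first claim.

For the root, define $a_1,\dots,a_m$ successively by

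$$\tfrac1{100}\big(\Phi(a_{j-1})-\Phi(a_j)\big)=\nu(a_j+\nu)+\nu.$$

For $a_j\in[0,1]$ the right side lies in $(0,3\nu]$. The intermediate value theorem thus gives solutions with $0<\Delta_j\le300\nu$, and so $a_j\ge0.9$. At $x^*=U_m(a+\nu\mathbf 1)$, condition (6) holds with $\|e\|=\nu\sqrt m\le\frac12$. Hence $\psi=1$ and $g_m(x^*)=0$. ∎

Let $q=\lceil\log_2(1/\nu)\rceil$. For $q\le k\le m$, put $\rho_j=\nu2^{(k-j)_+}$ for $j>k-q$. These numbers are nonincreasing, and $\frac12\le\rho_{k-q+1}<1$. Call $x$ *$k$-good* if

$$|\langle u_j,x\rangle|\le\rho_j\|P_kx\|\qquad\text{for }k-q<j\le m.\tag{9}$$

**Lemma 5.** *(i) If $x$ is $k$-good, then $g_m(x)=g_k(x)$.*

*(ii) Suppose that (9) holds for $k-q<j\le k$. For each such $j$, the vector $g_k(x)-\nu x$ has norm at most 2 and lies within $2\rho_j$ of $\operatorname{span}(x,\,u_i:i\le k,\ i\ne j)$.*

PROOF. For any $y$,

$$(\Pi_ky)_j\le\max_{i\ge j}(y_i)_+.\tag{10}$$

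Otherwise, truncating the entries of $\Pi_ky$ from index $j$ onward at this level would give a point of $\mathcal C_k$ closer to $y$.

Let $a,e,\lambda$ correspond to a minimizer in $F_k(x)$. Note that $\lambda\ge\|e\|\ge\|P_kx\|$.

(i) For $j\ge k$ we have $\langle u_j,x\rangle-\nu\lambda\le0$. By (10), $a_k=0$ and $\Pi_m(U_m^\top x-\nu\lambda\mathbf 1)=(a,0)$. So $(a,0)$ satisfies (6) for $F_m$ with the same $e$. Since $a_k=0$, we also have $H(a,0)=(H(a),0)$.

(ii) By (6) and (10), $a_j\le\rho_j\lambda$. In $\nabla F_k=(x-U_ka)/\lambda$, the coefficient of $u_j$ therefore has modulus at most $\rho_j$. The last term of (7) is nonzero only if $\lambda=1$. In that case $|H_j|\le2a_{j-1}\le4\rho_j$, where for $j=k-q+1$ we use $a_{j-1}\le1$. The norm bound follows from $\|\nabla F_k\|\le1$ and $\|H\|\le2$. ∎

**Theorem 1.** *Under (A1)–(A2),*

$$\frac{cB}{\log(2\kappa)}\le N\le CB.$$

PROOF. Lemma 2 gives the upper bound, and Lemma 1 gives the lower bound for bounded $\kappa$. For large $\kappa$, set

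$$m=\Big\lfloor\frac{\kappa}{6000}\Big\rfloor,\qquad K=\Big\lfloor\frac m{4q}\Big\rfloor,\qquad t=\Big\lfloor\min_i\Big(D_i+\frac{T_i}{60000\kappa}\Big)\Big\rfloor.$$

Since $Kt\ge cB/\log(2\kappa)$, it suffices to show that $N\ge Kt$.

Draw $(u_1,\dots,u_m)$ uniformly among orthonormal frames. With $s=R/(1.1\sqrt m)$, the field $g(\theta)=(\mu s/\nu)\,g_m(\theta/s)$ satisfies (A1), by Lemma 4. Rescale queries and answers so that the algorithm interacts with $g_m$. The precision of a round becomes

$$\tilde J=(\mu s/\nu)^2J(t)\le1500\kappa\sum_i\frac{(t-D_i)_+}{T_i}\le\frac1{20}.$$

Consider an auxiliary run, with the same noises and random seed, in which the queries of round $r=1,\dots,K$ are answered using $g_{rq}$. If every query of each round $r$ is $rq$-good, the two runs coincide, by Lemma 5(i). We show that this event has probability tending to 1 as $p\to\infty$. Fix $r$ and let $k=rq$.

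For $j>k$, the queries of round $r$ are independent of $u_j$ given $U_k$. By (5), they satisfy (9) for these $j$ with probability tending to 1.

For the indices $k-q<j\le k$, modify round $r$ as follows: a query $x$ that violates (9) at any of these indices receives the mean answer $\nu x$. This does not change whether a violation occurs. Fix one such $j$, and let $\mathcal A_j$ be the event that a query of the modified round violates (9) at $j$.

Condition on the seed, on all answers to queries of earlier rounds, and on the $u_i$ with $i\le k$, $i\ne j$. Then $u_j$ is uniform on the unit sphere of a subspace of dimension $p-k+1$. By Lemma 5(ii), Lemma 3 applies with parameter $u_j$ and $b=2\rho_j$.

If $x'$ is the projection of a query $x$ on that subspace, a violation at $j$ implies $\langle u_j,x'\rangle^2>\frac12\rho_j^2\|x'\|^2$. Under $\mathbb Q$ the queries are independent of $u_j$. Thus (5) gives

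$$\mathbb P(\mathcal A_j)^2\le p^{O(1)}\exp\big(4\rho_j^2\tilde Jp-\tfrac14\rho_j^2(p-k+1)\big)\to0.$$

A union bound over $j$ and $r$ proves the claim about good queries.

Consequently, with probability tending to 1, the query $x$ at any time $n<Kt$ is $k$-good for some $k\le m/4$. Then $\|P_kx^*\|\ge0.9\sqrt{3m/4}$, and (9) gives $|\langle P_kx,P_kx^*\rangle|\le\nu\sqrt m\,\|P_kx\|\|P_kx^*\|$. It follows that $\|x-x^*\|\ge0.77\sqrt m$, that is, $\|\theta_n-\theta^*\|\ge0.7R$. For large $p$, some frame therefore gives mean-square error above $R^2/4$. ∎

## IV. Fields with a Lipschitz Jacobian

### A. An algorithm using both evaluators

Under (A3), the fast evaluator can estimate a small increment of $g$ by measuring a larger one and scaling it down. We balance bias and variance as in Kiefer–Wolfowitz [18]. We correct the estimates at an accurately evaluated anchor, as in [19], and use them in a hybrid proximal extragradient step [20].

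Put

$$n=\lceil D_2/D_1\rceil,\qquad\ell_0=\sqrt{M\sigma_1}\,D_2^{-1/4},\qquad\rho=\ell_0/M,$$

and fix $\ell\ge\max\{10\ell_0,\,L/n,\,4\mu\}$. Let $Y(x)$ denote a fresh average of $D_1$ fast answers at $x$. One *cycle* updates an anchor $y$ as follows.

1. Average $D_2$ slow answers at $y$ to obtain $\hat g=g(y)+\omega$.
2. Run $n$ steps of (3) with $H(z)=g(y+z)+\ell z$, $x_0=0$ and $\eta=1/(4n\ell)$. Each time, estimate $g(y+z)$ by
$$\hat g+h\,[Y(y+z/h)-Y(y)],\qquad h=\min\{1,\|z\|/\rho\},\tag{11}$$
or by $\hat g$ if $z=0$.
3. Submit each of $y+z_0,\dots,y+z_{n-1}$ a further $D_1$ times. With $\hat v$ the average of the slow answers, set $y^+=y-\hat v/(8\ell)$.

A cycle takes at most $21D_2$ time steps, including waiting.

**Lemma 6.** *Under (A1)–(A3), with $\varsigma^2=\sigma_2^2/D_2$,*

$$\mathbb E\big[\|y^+-\theta^*\|^2\mid y\big]\le\Big(1-\frac\mu{8\ell}\Big)\|y-\theta^*\|^2+\frac{\varsigma^2}{\ell^2}.$$

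PROOF. Condition on $y$. The error of (11) is the sum of $\omega$, a bias, and a conditionally centered noise. The bias vanishes if $\|z\|\ge\rho$. Otherwise, Taylor's formula bounds it by $\frac M2(\rho\|z\|+\|z\|^2)\le\ell_0\|z\|$. The noise has conditional variance at most $2\sigma_1^2\|z\|^2/(D_1\rho^2)\le2n\ell_0^2\|z\|^2$.

Use a bar for averages over $j$, and let $Z=\frac1n\sum_j\mathbb E\|z_j\|^2$. Since $\omega$ cancels in $\zeta_j-\xi_j$, these bounds give

$$\begin{aligned}\mathbb E\|\zeta_j-\xi_j\|^2&\le6n\ell_0^2\,\mathbb E\big[3\|z_j\|^2+2\|z_j-x_j\|^2\big],\\\mathbb E\|\bar\zeta\|^2&\le3\varsigma^2+9\ell_0^2Z,\\-\tfrac1n\textstyle\sum_j\mathbb E\langle\zeta_j,z_j\rangle&\le\varsigma^2/\ell+(\ell/4+\ell_0)Z.\end{aligned}\tag{12}$$

Put $v=\frac1n\sum_jg(y+z_j)$ and $\Gamma=\frac1n\sum_j\langle g(y+z_j),z_j\rangle$. Since $\eta(L+\ell)\le\frac12$, we may sum (4) and multiply by $2\ell$. For every $u$, this yields

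$$\begin{aligned}\Gamma-\langle v,u\rangle+\frac\ell n\sum_j\|z_j\|^2\le{}&2\ell\|u\|^2+\langle\ell\bar z+\bar\zeta,u\rangle-\frac1n\sum_j\langle\zeta_j,z_j\rangle\\&-\ell\sum_j\|z_j-x_j\|^2+\frac1{4n^2\ell}\sum_j\|\zeta_j-\xi_j\|^2.\end{aligned}$$

The inequality holds pathwise, so we may take $u=-v/(8\ell)$. Use

$$\langle\ell\bar z+\bar\zeta,u\rangle\le2\ell\|u\|^2+\tfrac\ell4\|\bar z\|^2+\tfrac1{4\ell}\|\bar\zeta\|^2,$$

take expectations, and insert (12). As $\ell_0\le\ell/10$, the terms in $\|z_j-x_j\|^2$ have a negative total coefficient, and the terms in $Z$ on the right sum to at most $\frac34\ell Z$. Hence

$$\mathbb E\Gamma+\frac{\mathbb E\|v\|^2}{16\ell}+\frac{\ell Z}4\le\frac{2\varsigma^2}\ell.$$

Strong monotonicity gives $\mathbb E[\langle v,y-\theta^*\rangle+\Gamma]\ge\frac\mu2\|y-\theta^*\|^2-\mu Z$. Since $\ell\ge4\mu$,

$$\mathbb E\langle v,y-\theta^*\rangle\ge\frac\mu2\|y-\theta^*\|^2+\frac{\mathbb E\|v\|^2}{16\ell}-\frac{2\varsigma^2}\ell.$$

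Finally, $\hat v-v$ is conditionally centered with variance at most $\varsigma^2$. Expanding $\|y^+-\theta^*\|^2$ proves the lemma. ∎

**Remark 1.** Step 3 is a delayed update with a constant step size. If $\sigma_2=0$, the anchor converges geometrically to $\theta^*$ in mean square, although the fast evaluator remains noisy.

### B. The matching lower bound

We now use a random rotation, clipped outside a ball. The proof tracks the overlap of the queries with hidden directions, as in the matrix-vector lower bounds of [14]. Here we must also control the noisy answers that arrive within a round.

**Lemma 7.** *There is a universal $c>0$ with the following property. Let $R\le\mu/M$, and let $K,t$ be positive integers with $K\le c\kappa$ and $K^4\mu^4J(t)\le cM^2$. Then $N_M\ge Kt$.*

PROOF. *The field.* Fix a smooth function $\chi$ with $0\le\chi'\le1$, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. The map

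$$\varphi(\theta)=\rho\,\chi(\|\theta\|/\rho)\,\theta/\|\theta\|$$

is 1-Lipschitz, is bounded by $2\rho$, and is the identity on the ball of radius $\rho$. Its Jacobian is $C_0/\rho$-Lipschitz, with $C_0\ge1$ independent of $p$. Take

$$\ell=100K\mu,\qquad\rho=C_0\ell/M\ge R,\qquad\gamma=\frac\ell{\ell+\mu},\qquad s=0.9R\sqrt{1-\gamma^2}.$$

Let $U$ be a Haar orthogonal matrix, $u_0$ a fixed unit vector, and $u_j=U^ju_0$. Define

$$g(\theta)=\mu\theta+\ell\big(\theta-U\varphi(\theta)\big)-(\ell+\mu)s\,u_0.$$

This field is $\mu$-strongly monotone and satisfies (A3). Its Lipschitz constant is at most $\mu+2\ell\le L$ if $c$ is small. The point $\theta^\circ=s\sum_{j\ge0}\gamma^ju_j$ is its root whenever $\|\theta^\circ\|\le R$.

Let $V_r$ be the span of the queries in the first $r$ rounds of length $t$, with $V_0=\{0\}$. Let $Q_r$ be the orthogonal projection on $V_r$. Let $\mathcal G_r$ record the seed, the queries and noises of these rounds, and the restriction of $U$ to $V_r$.

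Since $\varphi(\theta)$ is parallel to $\theta$, each query is determined by the seed, earlier noises, and the values of $U$ at earlier queries. Exposing these values one at a time shows that, given $\mathcal G_r$, $U$ is a uniform isometry from $V_r^\perp$ onto $(UV_r)^\perp$. Below, $o(1)$ denotes convergence to zero in probability as $p\to\infty$.

*Step 1: with probability tending to 1, $\|Q_rU(Q_r-Q_{r-1})\|\le\frac14$.* Condition on $\mathcal G_{r-1}$. The mean answer at $\theta$ is known except for $\ell U(I-Q_{r-1})\varphi(\theta)$. Apply Lemma 3 with $E_j=\{0\}$ and $b=2\ell\rho$.

Under $\mathbb Q$, the space $V_r$ is independent of $U$. Take $\frac14$-nets of the unit spheres of $V_r$ and $V_r\cap V_{r-1}^\perp$; their sizes are bounded independently of $p$. If the norm exceeds $\frac14$, then $|\langle z,Uy\rangle|>\frac18$ for some $z$ in the first net and $y$ in the second. By (5), this has $\mathbb Q$-probability $O(e^{-p/128})$. For small $c$ we have $b^2J(t)=4C_0^2\ell^4J(t)/M^2<1/128$, which proves the step.

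*Step 2: for each fixed $j$, $\|Q_rU(I-Q_r)u_j\|=o(1)$.* Condition on $\mathcal G_r$. Put $\tilde U=U(I-Q_r)$ and $W_0=V_r+UV_r+\operatorname{span}(u_0)$. For a unit vector $y_0\in W_0$ determined by $\mathcal G_r$, expose $y_i=\tilde U^iy_0$ successively, and let $W_i=W_{i-1}+\operatorname{span}(y_i)$.

We claim that the projection of $y_i$ on $W_{i-1}$ is $o(1)$ for each $i\ge1$. For $i=1$ this follows from (5). Suppose it holds for $i$. So far, $U$ has been exposed only on a subspace of $W_{i-1}$. The image of the component of $y_i$ orthogonal to $W_{i-1}$ is therefore conditionally uniform on a sphere of radius at most 1 and bounded codimension. This image equals $y_{i+1}+o(1)$, so (5) gives the claim for $i+1$.

Applying the claim to a basis of $W_0$ shows that $Q_r\tilde U^i$ has norm $o(1)$ on $W_0$ for each $i\ge1$. Now expand $Q_r\tilde Uu_j=Q_r\tilde U(UQ_r+\tilde U)^ju_0$. Each of the $2^j$ terms is some $Q_r\tilde U^i$, $i\ge1$, applied to a vector of $W_0$ of norm at most 1. This proves the step.

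For $r=0$, the claim also shows that the $u_j$ are asymptotically orthonormal. Hence $\|\theta^\circ\|=0.9R+o(1)$.

*Step 3: the overlaps advance at bounded speed.* Let $\beta_{r,j}=\|Q_ru_j\|$. Split $u_j$ using $I=Q_{r-1}+(Q_r-Q_{r-1})+(I-Q_r)$, and apply $Q_rU$. Steps 1 and 2 give

$$\beta_{r,j+1}\le\beta_{r-1,j}+\tfrac14\beta_{r,j}+o(1).$$

Since $\beta_{0,j}=0$ and $\beta_{r,0}\le1$, induction yields $\beta_{r,j}\le4^r2^{-j}+o(1)$. Use this bound for $j\ge2K$ and asymptotic orthonormality for $j<2K$. As the weights $\gamma^j$ are summable and $1-\gamma^2\le1/(50K)$,

$$\|Q_K\theta^\circ\|\le s\big(\sqrt{2K}+2\big)+o(1)\le0.45R+o(1).$$

For $n<Kt$ we have $\theta_n\in V_K$. Thus, with probability tending to 1, $g$ satisfies (A1) and $\|\theta_n-\theta^*\|\ge0.7R$. For large $p$, some admissible $U$ gives mean-square error above $R^2/4$. ∎

**Theorem 2.** *Under (A1)–(A3), if $R\le\mu/M$, then*

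$$N_M\asymp D_1\kappa+T_2+\min\Big\{T_1,\;D_2\kappa,\;D_2+D_2^{3/4}\frac{\sqrt{M\sigma_1}}\mu\Big\}.$$

*The upper bound holds for every $R$.*

PROOF. Write $X=D_2^{3/4}\sqrt{M\sigma_1}/\mu=D_2\ell_0/\mu$. Apply Lemma 6 from $y=0$ with

$$\ell=\max\{10\ell_0,\;L/n,\;4\mu,\;64\mu T_2/D_2\}.$$

After $\lceil17\ell/\mu\rceil$ cycles, the mean-square error is at most $R^2/8+8\varsigma^2/(\mu\ell)\le R^2/4$. The time used is $O(X+D_1\kappa+D_2+T_2)$. Together with Lemma 2, this proves the upper bound.

For the lower bound, Lemma 1 gives

$$5N_M\ge\max\{D_1,\;T_2,\;\min\{T_1,D_2\}\}.\tag{13}$$

Apply Lemma 7 twice, with the largest admissible $K$ each time. For $t=D_1$ we have $J(t)=0$, so $N_M\ge cD_1\kappa$. For $t=D_2$ we have $J(t)\le D_2/\sigma_1^2$, so $N_M\ge c\min\{T_1,D_2\kappa,X\}$.

If no positive $K$ is admissible, then $\kappa\le C$ in the first case and $\min\{D_2\kappa,X\}\le CD_2$ in the second. The same two bounds then follow from (13). To finish, note that

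$$\min\{T_1,D_2\kappa,D_2+X\}\le\min\{T_1,D_2\}+\min\{T_1,D_2\kappa,X\}.\qquad∎$$

**Remark 2.** With evaluator $i$ alone, the proofs of Lemmas 1 and 7 apply with $J(D_i)=0$. They show that the time $O(D_i\kappa+T_i)$ is optimal in the settings of both theorems, so $B$ is the correct benchmark. By Lemma 1, the gain $B/N_M$ never exceeds $5\kappa$.

**Example 2.** Let $d_1=0$, $\sigma_2=0$ and $D_2\ge\kappa$. Take $R\le\mu/M$ small enough that $T_1\ge D_2\kappa$, and put $T_0=M^2\sigma_1^2/\mu^4$. Then $B=D_2\kappa$, and iteration (1), under the conditions of Example 1, needs at least $D_2\kappa/32$ steps. Theorem 2 gives

$$N_M\asymp\begin{cases}D_2\kappa,&D_2\le T_0/\kappa^4,\\D_2^{3/4}T_0^{1/4},&T_0/\kappa^4\le D_2\le T_0,\\D_2,&D_2\ge T_0.\end{cases}$$

In the last range, a bounded number of round trips to the server halves the error, whatever the condition number. Without (A3), Theorem 1 shows that order $\kappa/\log(2\kappa)$ round trips are necessary.

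## V. Conclusion

For strongly monotone fields with isotropic Gaussian noise, the value of the second evaluator in the model of [2] depends on smoothness. Under Lipschitz continuity alone, it saves at most a logarithmic factor in the dimension-free worst case. With a Lipschitz Jacobian and $R\le\mu/M$, the optimal time is (2), and the saving can reach order $\kappa$.

We do not know whether the logarithm in Theorem 1 can be removed, or what the optimal time is under (A3) when $R>\mu/M$. Our hard fields are high-dimensional and are not gradients, so the two theorems do not rule out larger gains in a fixed dimension or for gradient fields.
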